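# How Many Queries Does a Round Buy? Finding a Hidden Subspace in a Few Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations are needed to find the relevant subspace of a multi-index function on the unit ball of $\mathbb R^d$, when the evaluations must be requested in $T$ batches. We determine this number up to constant factors for every real-analytic link and every fixed $T$. First, we show that a deterministic recursion on small matrices limits what any learner can know after each batch, even if it is given the link. Second, we show that a simple gradient-span algorithm follows the same recursion without being given the link. The optimal number of queries is therefore $\Theta(d^{\kappa_T})$, with no logarithmic factor, for a rational exponent $\kappa_T$ that depends on finitely many Taylor coefficients. For the staircase $x_1+x_1x_2+\dots+x_1\cdots x_r$ we find $\kappa_T=\max(2,1+r/T)$. Finally, we show that the recursion also gives the largest function value that can be found with given batch sizes. The proofs combine a higher-moment van Trees inequality with a compactness property of analytic families.

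## 1. Introduction

Many functions that are expensive to evaluate depend on only a few linear combinations of their inputs. Once these combinations are known, approximation and optimization become low-dimensional problems. Finding them is the costly part, and it benefits greatly from adaptivity: a query that is slightly aligned with a relevant direction is more informative, and so helps to choose a better query. In practice adaptivity is scarce. Simulations and laboratory experiments run in parallel, and often only a few rounds are affordable.

We ask what each round is worth. The unknown function is a *multi-index model*

$$f(a)=g(Wa),\qquad a\in\mathbb R^d,\quad |a|\le 1,$$

where $W\in\mathbb R^{r\times d}$ has orthonormal rows and the link $g$ is fixed as $d$ grows. A query at $a$ returns $f(a)$ plus standard Gaussian noise. The learner submits $T$ batches of queries and sees the answers only at the end of each batch. Its goal is to estimate the row space $V$ of $W$, or to find a point where $f$ is large.

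Earlier work treats the two extremes. Non-adaptive methods have polynomial upper bounds under a conditioning assumption on the gradients (Fornasier et al., 2012; Tyagi and Cevher, 2014). Fully sequential methods are understood, up to logarithms, for special links (Lattimore and Hao, 2021; Huang et al., 2021; Rajaraman et al., 2024). To our knowledge, the optimal number of queries for general multi-index links was open for every fixed $T$, including $T=1$. The difficulty is that the directions interact. Partial knowledge of one direction changes the signal available for the others, and in general no fixed basis separates these effects.

## 2. Summary of main results

We measure the learner's knowledge by the set of points $Wa\in\mathbb R^r$ at which it can aim a query. Initially this set is a ball of radius about $d^{-1/2}$. For an optimal learner it remains, up to constants, an ellipsoid $Q_t^{1/2}\mathbb B^r$. A batch of $n_t$ queries updates the ellipsoid by

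$$K_t=K_{t-1}+\frac{n_t}{d^2}M(Q_{t-1}),\qquad Q_t\asymp\min\{I,\;K_t+I/d\},$$

where $K_0=0$ and $M(Q)$ is the average of $\nabla g\,\nabla g^\top$ over $Q^{1/2}\mathbb B^r$. Theorems 4 and 5 show that the optimal squared error in estimating $V$ is of order $1/(1+\lambda_{\min}(K_T))$, for all batch sizes.

### 2.1 A single batch

- One batch requires $\Theta(d^{p+1})$ queries, where $p$ is the least degree at which the Taylor polynomial of $g$ depends on all $r$ directions (Proposition 7).
- Gradient estimates at $r$ random points attain this rate.

For $g(x)=x^2$ the rate is $d^3$. This agrees with the non-adaptive lower bound of Lattimore and Hao (2021) for bandit phase retrieval.

### 2.2 Learning over several batches

- For every analytic link and every $T$, the optimal budget is $\Theta(d^{\kappa_T})$ with $\kappa_T$ rational (Theorem 6).
- A batch can climb a fractional number of stairs. For the staircase of length $r\ge T$ the exponent is $1+r/T$, with no rounding. The algorithm achieves this by using estimates whose overlap with a new direction still tends to zero.
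- As $T$ grows, $\kappa_T$ tends to $\max(2,k)$, where $k$ is the leap of the link (Definition 2). Finitely many batches reach this limit if and only if $k=1$ (Proposition 7).

For $g(x)=x^k$, the limit is the fully sequential exponent found by Rajaraman et al. (2024).

### 2.3 From subspaces to optimization

- The best value of $f$ that can be found is the maximum of $g$ over the final ellipsoid. This holds up to constant factors in the batch sizes, allowing one closing batch of constant size (Theorem 9).
- The statement covers budgets that are too small to recover all of $V$.

**Other related works —** Estimating a subspace from averaged gradient outer products goes back to Samarov (1993) and underlies active subspace methods (Constantine et al., 2014). Hristache et al. (2001) iterate this idea in regression. Djolonga et al. (2013) and Tyagi et al. (2016) run a non-adaptive subspace estimate before a low-dimensional bandit algorithm. Our gradient estimator is that of Flaxman et al. (2005). Using such estimates to amplify a weak overlap is close to the noisy power iterations of Huang et al. (2021).

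Limited adaptivity has been studied for finite-armed bandits (Perchet et al., 2016; Gao et al., 2019) and for convex optimization (Duchi et al., 2018; Loginov et al., 2026). Contextual bandits with index structure (Ma and Cai, 2026; arXiv:2612.34438) differ from our setting because the learner does not choose the covariates.

For learning from Gaussian or Boolean samples, the difficulty of a link is described by information exponents, staircases and leaps (Ben Arous et al., 2021; Abbe et al., 2022, 2023). Definition 2 is a Taylor version of these notions. The chain in Proposition 7(ii) is the counterpart of the conditioned subspaces of Dandi et al. (2024). As in that paper, we control a large-batch gradient only through its norm and its projection on $V$. Overlap recursions are known to describe optimal first-order methods (Celentano et al., 2020; Troiani et al., 2025) and to give query lower bounds for PCA (Simchowitz et al., 2018).

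## 3. Statement of main theoretical results

### 3.1 Preliminaries

We write $\mathbb B^m$ for the closed unit ball of $\mathbb R^m$, $P_S$ for the orthogonal projection on a subspace $S$, and $\partial_vg=\langle v,\nabla g\rangle$. The symbol $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Positive constants $c,C$ may change from line to line. They may depend on $g$, $T$ and the stated tolerances, but never on $d$, $W$, the batch sizes or the learner. For positive semidefinite matrices, $A\asymp A'$ means $cA\preceq A'\preceq CA$.

**Ellipsoids —** For an $r\times r$ matrix $Q\succeq0$, let $\mathcal E(Q)=Q^{1/2}\mathbb B^r$. Then $x\in\mathcal E(Q)$ if and only if $xx^\top\preceq Q$, and $\mathcal E(Q')\subseteq\mathcal E(Q)$ if and only if $Q'\preceq Q$. Also $A\mathbb B^m=\mathcal E(AA^\top)$ for every $A\in\mathbb R^{r\times m}$.

**Definition 1 (Gradient matrix).** For $0\preceq Q\preceq I$ and $X$ uniform on $\mathbb B^r$, let

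$$M(Q)=\mathbb E\big[\nabla g(Q^{1/2}X)\,\nabla g(Q^{1/2}X)^\top\big].$$

**Definition 2 (Leap).** A subspace $U\subseteq\mathbb R^r$ is *$k$-flat* if $D^jg(u)[v,\dots,v]=0$ for all $u\in U\cap\mathbb B^r$, $v\perp U$ and $1\le j\le k$. The *leap* of $g$ is the least $k\ge1$ such that no subspace other than $\mathbb R^r$ is $k$-flat.

### 3.2 Setting and assumptions

**Assumption 1 (Link).** The function $g$ is real-analytic on a neighborhood of $\mathbb B^r$. It has no *invariant direction*, that is, no $v\neq0$ with $\partial_vg\equiv0$ on $\mathbb B^r$.

The second condition only says that $r$ is minimal. The assumption covers polynomials, as well as networks of any depth with analytic activations and a first layer of rank $r$.

**Assumption 2 (Protocol).** In batch $t=1,\dots,T$, the learner chooses $n_t$ points $a_\nu\in\mathbb B^d$ as a function of the earlier batches and of an independent random seed. It then observes $y_\nu=g(Wa_\nu)+\xi_\nu$, where the $\xi_\nu$ are independent $\mathcal N(0,1)$ variables.

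A learner that divides a total budget $n$ adaptively is covered by padding every batch to size $n$.

**Definition 3 (State evolution).** Let $\Phi(A)=A(I+A)^{-1}$. Set $K_0=0$ and

$$Q_t=\Phi(K_t+I/d),\qquad K_{t+1}=K_t+\frac{n_{t+1}}{d^2}M(Q_t).\tag{1}$$

This recursion is deterministic, and it makes sense for real $d\ge1$ and real $n_t\ge0$.

**Algorithm 1 (Gradient span).** The inputs are $r$, batch sizes $n_t\ge r$, and a radius $s\in(0,1/2]$. Draw a uniformly random $r$-dimensional subspace $S_0\subseteq\mathbb R^d$. For $t=1,\dots,T$:

1. Draw $b_{t,1},\dots,b_{t,r}$ independently and uniformly from $S_{t-1}\cap\frac12\mathbb B^d$.
2. For each $i$, draw $n'=\lfloor n_t/r\rfloor$ independent uniform unit vectors $z_\nu\in\mathbb R^d$ and query the points $b_{t,i}+sz_\nu$. Set $G_{t,i}=\frac{d}{sn'}\sum_\nu y_\nu z_\nu$.
3. Set $S_t=S_{t-1}+\operatorname{span}(G_{t,1},\dots,G_{t,r})$.

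Let $\mathbf G_t$ be the matrix with columns $(\sqrt{n_\tau}/d)\,G_{\tau,i}$, for $\tau\le t$ and $i\le r$. Output the span $\hat V$ of the top $r$ left singular vectors of $\mathbf G_T$.

For fixed $r$ and $T$, the running time is $O(d\sum_tn_t)$.

### 3.3 What a sequence of batches reveals

We begin with the lower bound. It places no restriction on computation and allows the learner to know $g$.

**Theorem 4.** Fix $T$ and $\delta>0$, let $d$ be large enough, and draw $W$ uniformly among matrices with orthonormal rows. The following hold for all batch sizes and all learners.

(i) If $a\in\mathbb B^d$ is computed from the first $t\le T$ batches, then $Wa\in C\,\mathcal E(Q_t)$ with probability at least $1-\delta$.

(ii) If an $r$-dimensional subspace $\hat V$ is computed from the $T$ batches, then with probability at least $1-\delta$,

$$\|P_{\hat V}-P_V\|^2\ge\frac{c}{1+\lambda_{\min}(K_T)}.$$

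Algorithm 1 matches both parts.

**Theorem 5.** Fix $T$ and $\delta>0$. There is $s_0=s_0(g,T,\delta)>0$ such that the following holds for each fixed $s\le s_0$, with constants that may depend on $s$. For every $W$ and all batch sizes $n_t\ge r$, with probability at least $1-\delta$:

(i) $W(S_t\cap\mathbb B^d)\supseteq c\,\mathcal E(Q_t)$ for all $t\le T$.

(ii) $W(I-P_{\hat V})W^\top\preceq C(I+K_T)^{-1}$. In particular,

$$\|P_{\hat V}-P_V\|^2\le\frac{C}{1+\lambda_{\min}(K_T)}.$$

The link enters the algorithm only through $r$ and the requirement that $s$ be small. The algorithm never decides which directions it has found. A faint new direction may be hidden behind a much larger known one in every $G_{t,i}$, but the span retains both.

### 3.4 The exponent for $T$ batches

Fix $\varepsilon\in(0,1)$. Let $n_T^\star(d)$ be the least total budget with which some $T$-batch learner achieves $\|P_{\hat V}-P_V\|\le\varepsilon$ with probability at least $1/2$, for every $W$.

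**Theorem 6.** For every $T$ there is a rational number $\kappa_T\ge2$, independent of $\varepsilon$, such that

$$n_T^\star(d)=\Theta(d^{\kappa_T}).$$

If (1) is run with $n_t=d^\kappa$ for all $t$, then as $d\to\infty$ the eigenvalue $\lambda_{\min}(K_T)$ tends to zero for $\kappa<\kappa_T$, is of order one for $\kappa=\kappa_T$, and diverges for $\kappa>\kappa_T$. Moreover, some Taylor polynomial of $g$ at the origin has the same exponents as $g$ for all $T$.

The next result describes the two ends of the sequence $(\kappa_T)$.

**Proposition 7.**

(i) $\kappa_1=p+1$, where $p$ is the least degree for which the Taylor polynomial of $g$ at the origin has no invariant direction.

(ii) Let $U_0=\{0\}$ and $U_{t+1}=U_t+\operatorname{span}\{\nabla g(x):x\in U_t\cap\mathbb B^r\}$. Then $\kappa_T=2$ if and only if $U_T=\mathbb R^r$.

(iii) The leap $k$ is finite. Let $\sigma_0=0$ and $\sigma_{t+1}=1+(k-1)\sigma_t$. Then $\kappa_T\ge k+1/\sigma_T$ for all $T\ge 1$, and $\kappa_T\le k+1/\sigma_{\lfloor T/r\rfloor}$ for $T\ge r$.

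For many polynomials, (1) reduces to a piecewise linear recursion on exponents. Call a polynomial *separated* if no monomial occurs in two different partial derivatives $\partial_ig$. Let $\operatorname{clip}(x)=\min(1,\max(0,x))$.

**Proposition 8.** Let $g$ be a separated polynomial. For $e\in[0,1]^r$, let $\eta_i(e)$ be the minimum of $\langle\beta,e\rangle$ over the monomials $x^\beta$ of $\partial_ig$. For $\theta\ge0$, set

$$e_i^0=1,\qquad e_i^{t+1}=\operatorname{clip}\big(\eta_i(e^t)-\theta\big).$$

Then $\kappa_T=2+\min\{\theta\ge0:e^T=0\}$.

**Examples —** Consider the staircase $g=\sum_{j\le r}x_1\cdots x_j$. It is separated, and $\eta_i(e)=\sum_{l<i}e_l$. For $u\ge0$ we have $\sum_{l=1}^{i-1}\operatorname{clip}(l-u)=\max(0,i-1-u)$, so induction gives

$$e_i^t=\operatorname{clip}\big(i-t(1+\theta)\big).$$

Hence $\kappa_T=\max(2,1+r/T)$. For instance, $r=3$ and $T=2$ give $d^{5/2}$ queries. The first batch finds the first direction and reaches overlap only $d^{-1/4}$ with the second. This is just enough for the second batch to find the third.

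Table 1 lists further cases, which are verified in Appendix D.4.

| Link | $\kappa_T$ |
|---|---|
| $x^k$, with $r=1$ | $k+1/\sigma_T$ |
| $x_1+x_1x_2+\dots+x_1\cdots x_r$ | $\max(2,\,1+r/T)$ |
| $\langle h,x\rangle+\frac12x^\top Hx$, with $H$ symmetric and invertible | $2$ if $h,Hh,\dots,H^{T-1}h$ span $\mathbb R^r$, and $2+1/T$ otherwise |
| $\sum_{i\le r}\tanh x_i$, with $r\ge2$ | $4$ if $T=1$, and $2+1/(T-1)$ otherwise |

*Table 1: With $T$ batches, $\Theta(d^{\kappa_T})$ queries are necessary and sufficient to recover $V$.*

### 3.5 From subspace recovery to optimization

For given batch sizes, define

$$g_T^\star=\max\{g(x):x\in\mathcal E(Q_T)\}.$$

**Theorem 9.** Fix $T$ and $\varepsilon,\delta>0$. There are constants $\lambda\ge1$ and $n_0$ such that the following hold for all large $d$ and all $n_1,\dots,n_T\ge1$.

(i) For every $W$, Algorithm 1 with batch sizes $\lceil\lambda n_t\rceil$, followed by a closing batch of $n_0$ queries, finds $\hat a\in\mathbb B^d$ with $f(\hat a)\ge g_T^\star-\varepsilon$ with probability at least $1-\delta$.

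(ii) For uniformly random $W$, every learner with batch sizes at most $n_t/\lambda$, followed by a closing batch of at most $d$ queries, has $f(\hat a)\le g_T^\star+\varepsilon$ with probability at least $1-\delta$.

The closing batch serves only to locate the best point inside $\hat V$.

## Conclusion

For analytic multi-index models, one matrix recursion gives the value of each round of adaptivity. It determines the optimal subspace error, the optimal number of queries and the attainable function value, and Algorithm 1 follows it up to constants.

The result has three limits. The constants depend on $T$, so we make no claim when the number of batches grows with $d$. Their dependence on $g$ comes from compactness and is not explicit. Non-analytic links, such as ReLU networks, are not covered.

## Appendix A. Preliminaries on the recursion

### A.1 Compactness of analytic families

For $A\in\mathbb R^{r\times m}$ with $\|A\|\le1$ and $v\in\mathbb R^r$, define

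$$F_{A,v}(x)=(\partial_vg)(Ax),\qquad \|F\|_\infty=\max_{\mathbb B^m}|F|.$$

These functions behave like polynomials of bounded degree, however degenerate $A$ is. The proof is a version of the Bautin ideal argument; see Françoise and Yomdin (1997).

**Lemma 10.** Fix $m$. The following hold uniformly over all $F=F_{A,v}$.

(a) For each $j$, $\max_{\mathbb B^m}\|D^jF\|\le C_j\|F\|_\infty$.

(b) For each $\delta>0$ there is $c>0$ such that $\mathbb P(|F(X)|<c\|F\|_\infty)\le\delta$, where $X$ is uniform on $\frac12\mathbb B^m$.

(c) There is a degree $p'$ such that the Taylor polynomial $F_{\le p'}$ of $F$ at the origin satisfies $\|F_{\le p'}\|_\infty\asymp\|F\|_\infty$.

*Proof.* We first prove a compactness claim. Every sequence of nonzero functions $F_n=F_{A_n,v_n}$ has a subsequence along which $F_n/\|F_n\|_\infty$ converges on $\mathbb B^m$, uniformly with all derivatives, to a nonzero analytic function.

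We may assume that $|v_n|=1$ and $(A_n,v_n)\to(A_0,v_0)$. Choose $\rho\in(0,1)$ such that $\nabla g$ has a bounded holomorphic extension to the complex $4\rho$-neighborhood of $\mathbb B^r$. Let $\Omega$ be the complex $\rho$-neighborhood of $\mathbb B^m$, and let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\Omega$. For complex $(A,v)$ with $\|A-A_0\|<\rho$, the function $F_{A,v}$ belongs to $\mathcal H$. For each $\phi\in\mathcal H$, the map $(A,v)\mapsto\langle F_{A,v},\phi\rangle_{\mathcal H}$ is holomorphic.

The ring of holomorphic germs at $(A_0,v_0)$ is Noetherian (Hörmander, 1990, Section 6.3). The ideal generated by all these maps is therefore generated by those coming from finitely many $\phi_1,\dots,\phi_N$. Put

$$\omega_n=\max_{i\le N}|\langle F_n,\phi_i\rangle_{\mathcal H}|+\|F_n\|_{\mathcal H}/n>0.$$

Membership in the ideal gives $\sup_n|\langle F_n,\phi\rangle_{\mathcal H}|/\omega_n<\infty$ for each $\phi$. By the uniform boundedness principle, $\|F_n\|_{\mathcal H}\le C\omega_n$. For $n\ge2C$ it follows that

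$$\|F_n\|_{\mathcal H}\le2C\max_{i\le N}|\langle F_n,\phi_i\rangle_{\mathcal H}|.$$

Hence a subsequence of $F_n/\|F_n\|_{\mathcal H}$ converges weakly to a *nonzero* element of $\mathcal H$. Weak convergence in $\mathcal H$ implies locally uniform convergence of all derivatives. Since $\Omega$ is connected, the limit does not vanish identically on $\mathbb B^m$. Renormalizing proves the claim. Call the renormalized limit $F_\infty$.

A sequence violating (a) contradicts the convergence of derivatives. If (b) fails, there is a sequence with $\mathbb P(|F_n(X)|<\|F_n\|_\infty/n)>\delta$. Then $F_\infty$ vanishes on a set of positive measure, which is impossible.

For (c), suppose that for every $n$ some $F_n$ satisfies $\max_{j\le n}\|D^jF_n(0)\|<\|F_n\|_\infty/n$. Then all derivatives of $F_\infty$ vanish at the origin, which is again impossible. So $\|F\|_\infty\le p'\max_{j\le p'}\|D^jF(0)\|$ for some $p'$. Together with (a) and the equivalence of norms on polynomials of degree at most $p'$, this gives (c). ∎

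### A.2 Comparing ellipsoids

For $0\preceq Q\preceq I$, define

$$|v|_Q=\max_{x\in\mathcal E(Q)}|\partial_vg(x)|.$$

This equals $\|F_{A,v}\|_\infty$ whenever $AA^\top=Q$. Lemma 10(b) with $\delta=1/2$ gives

$$v^\top M(Q)v\le|v|_Q^2\le C\,v^\top M(Q)v,\qquad |v|_Q\le C_0|v|_{Q/4}.\tag{2}$$

By Assumption 1, $M(Q)\succ0$ whenever $Q\succ0$.

**Lemma 11.** There is an integer $L$ with the following property. If $0\prec Q\preceq I$, $0\preceq Q'\preceq I$ and $Q'\preceq\lambda Q$ for some $\lambda\ge1$, then $|v|_{Q'}\le C\lambda^L|v|_Q$. In particular, for all $x\in\mathbb B^r$,

$$|\partial_vg(x)|\le C\big(1+|Q^{-1/2}x|^2\big)^L\sqrt{v^\top M(Q)v}.\tag{3}$$

*Proof.* If $\lambda\le4$, then (2) gives $|v|_{Q'}\le C_0|v|_{Q'/4}\le C_0|v|_Q$.

In general, let $Q^{(i)}$ be $4^iQ$ with its eigenvalues truncated at $1$, so that $Q^{(i+1)}\preceq4Q^{(i)}$. Take $i=\lceil\log_4\lambda\rceil$. Every $x\in\mathcal E(Q')$ satisfies

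$$x^\top(Q^{(i)})^{-1}x\le4^{-i}x^\top Q^{-1}x+|x|^2\le2,$$

so $Q'\preceq2Q^{(i)}$. Applying the first case $i+1$ times gives $|v|_{Q'}\le C_0^{i+1}|v|_Q$. For (3), take $Q'=xx^\top$. ∎

We will repeatedly use the following two implications, for positive semidefinite matrices with $Q\succ0$ and $Q,Q'\preceq I$:

$$Q'\preceq CQ\ \Longrightarrow\ M(Q')\preceq C'M(Q),\qquad A'\preceq CA\ \Longrightarrow\ \Phi(A')\preceq C'\Phi(A).\tag{4}$$

The first follows from (2) and Lemma 11. The second holds because $\Phi(A)=I-(I+A)^{-1}$ is operator monotone and $\Phi(CA)\preceq C\Phi(A)$ for $C\ge1$.

**Lemma 12.**

(a) Let $K_t$ and $K_t'$ solve (1) with batch sizes satisfying $n_t\le\lambda n_t'$, where $\lambda\le1$. Then $K_t\preceq C\lambda K_t'$ for $t\le T$, with $C$ independent of $\lambda$.

(b) There is a Taylor polynomial $\tilde g$ of $g$, independent of $T$, whose recursion satisfies $\tilde K_t\asymp K_t$ for $t\le T$.

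*Proof.* (a) If $K_t\preceq C\lambda K_t'$, then $K_t+I/d\preceq C(K_t'+I/d)$. By (4), $M(Q_t)\preceq CM(Q_t')$, and (1) gives the claim at time $t+1$.

(b) Take $p'$ from Lemma 10(c) with $m=r$, and let $\tilde g$ be the Taylor polynomial of degree $p'+1$. The degree-$p'$ Taylor polynomial of $F_{A,v}$ is $(\partial_v\tilde g)(Ax)$. By Lemma 10(c), $\tilde g$ has no invariant direction, and by (2), $\tilde M(Q)\asymp M(Q)$ uniformly in $Q$. The induction in (a) now applies in both directions. ∎

## Appendix B. The lower bound

Throughout this appendix $W$ is uniformly random, and $\|\cdot\|_m$ denotes the $L^m$ norm. For a deterministic unit vector $v\in\mathbb R^r$, put

$$w=W^\top v,\qquad Z_t(v)=\sum_{\nu\text{ in batches }1,\dots,t}\xi_\nu\,\partial_vg(Wa_\nu)\,a_\nu.$$

### B.1 Integration by parts

Let $W'=(I-vv^\top)W$, $H=\ker W'$ and $d'=\dim H=d-r+1$. Given $W'$, the vector $w$ is uniform on the unit sphere of $H$. For a vector field $Y:H\to H$, write $\operatorname{div}_SY=\operatorname{tr}DY-w^\top(DY)w$. The next lemma is the integration by parts behind the van Trees inequality (Gill and Levit, 1995), carried out on this sphere.

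**Lemma 13.** Let $Y$ be a $C^1$ vector field on $H$ that may depend on $W'$, the seed and the first $t$ batches. Suppose that $Y$ and $DY$ are uniformly bounded on the sphere. Then

$$(d'-1)\,\mathbb E\langle Y(w),w\rangle\le\mathbb E\operatorname{div}_SY(w)+\mathbb E\big[|Y(w)|\,|Z_t(v)|\big].$$

*Proof.* Fix $W'$ and the seed. Each query is then a function of earlier responses only, so the responses in the first $t$ batches have density

$$p_w(y)=\prod_\nu(2\pi)^{-1/2}\exp\Big(-\tfrac12\big(y_\nu-g(W'a_\nu+\langle w,a_\nu\rangle v)\big)^2\Big).$$

The gradient of $\log p_w(y)$ in $w\in H$ is $P_HZ_t(v)$.

The divergence theorem on the sphere states that $\int\operatorname{div}_SX=(d'-1)\int\langle X,w\rangle$. Apply it to $X=p_w(y)Y$, using

$$\operatorname{div}_S(pY)=p\operatorname{div}_SY+p\,\langle Y,(I-ww^\top)\nabla\log p\rangle.$$

Bound the last inner product by $|Y|\,|Z_t(v)|$, and integrate over $y$, $W'$ and the seed. ∎

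### B.2 Propagating all moments

Second moments are not enough here, because a few well-aimed queries could dominate the information in a batch. We therefore control every moment.

**Lemma 14.** For $t\le T$ and every even $m\ge2$, there is a constant $C_{t,m}$ such that

$$\|Z_t(v)\|_m\le C_{t,m}\,d\,\sqrt{v^\top K_tv}\quad\text{for all unit }v,\tag{5}$$

$$\|Q_t^{-1/2}Wa\|_m\le C_{t,m}\quad\text{for all }a\in\mathbb B^d\text{ computed from the first }t\text{ batches}.\tag{6}$$

*Proof.* The bound (5) is trivial at $t=0$.

*From (5) to (6).* Apply Lemma 13 to $Y(w)=\langle w,a\rangle^{m-1}P_Ha$. Here $\langle Y,w\rangle=\langle w,a\rangle^m$ and $\operatorname{div}_SY\le(m-1)\langle w,a\rangle^{m-2}$. With $x=\|\langle w,a\rangle\|_m$, Hölder's inequality gives

$$(d'-1)x^m\le(m-1)x^{m-2}+x^{m-1}\|Z_t(v)\|_m.$$

Consequently,

$$x\le\sqrt{\frac{m-1}{d'-1}}+\frac{\|Z_t(v)\|_m}{d'-1}.$$

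Also $x\le1$, and $\langle w,a\rangle=\langle v,Wa\rangle$. If $v$ is an eigenvector of $K_t$ with eigenvalue $\mu$, we obtain

$$\|\langle v,Wa\rangle\|_m^2\le C\min(1,\mu+1/d)\le2C\,v^\top Q_tv.$$

The matrices $K_t$ and $Q_t$ share a deterministic eigenbasis. Summing over it gives (6).

*From time $t$ to (5) at time $t+1$.* Each query $a_\nu$ of batch $t+1$ is computed from the first $t$ batches. By (3), and by (6) with moment $2Lm$,

$$\|\partial_vg(Wa_\nu)\|_m^2\le C\,v^\top M(Q_t)v.$$

Given $W$ and these queries, $Z_{t+1}(v)-Z_t(v)$ is a centered Gaussian vector. Its expected squared norm is at most $\sum_\nu\partial_vg(Wa_\nu)^2$, where $\nu$ runs over batch $t+1$. Every centered Gaussian vector $G$ satisfies $\|G\|_m^2\le m\,\mathbb E|G|^2$. Minkowski's inequality therefore gives

$$\|Z_{t+1}(v)-Z_t(v)\|_m^2\le m\sum_\nu\|\partial_vg(Wa_\nu)\|_m^2\le Cn_{t+1}\,v^\top M(Q_t)v.$$

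Together with (5) at time $t$ and the recursion (1), this proves (5) at time $t+1$. ∎

### B.3 Proof of Theorem 4

Part (i) follows from (6) and Markov's inequality.

For (ii), let $v$ be a unit eigenvector for $\lambda_{\min}(K_T)$. Define the operator $\Lambda=P_H(I-P_{\hat V})P_H$ on $H$, and let

$$\psi=w^\top\Lambda w=|(I-P_{\hat V})w|^2\le\|P_{\hat V}-P_V\|^2.$$

We have $\operatorname{tr}\Lambda\ge d'-r$ and $\psi^2\le|\Lambda w|^2\le\psi$.

Choose a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$ and satisfies $|\chi'|\le2$. For $0<\epsilon^2\le1/8$, set $Y(w)=-\chi(\psi/\epsilon^2)\Lambda w$. Then $\langle Y,w\rangle=-\chi\psi$, $|Y|\le\sqrt2\,\epsilon$, and

$$\operatorname{div}_SY=-\chi\,(\operatorname{tr}\Lambda-\psi)-\frac{2\chi'}{\epsilon^2}\big(|\Lambda w|^2-\psi^2\big)\le-\chi\,(\operatorname{tr}\Lambda-\psi)+8.$$

Lemma 13 yields

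$$\mathbb E\big[\chi\,(\operatorname{tr}\Lambda-d'\psi)\big]\le8+\sqrt2\,\epsilon\,\mathbb E|Z_T(v)|.$$

Where $\chi\ne0$ we have $\psi\le1/4$, so $\operatorname{tr}\Lambda-d'\psi\ge d/2$ for large $d$. By (5),

$$\mathbb P(\psi\le\epsilon^2)\le16/d+C\epsilon\sqrt{\lambda_{\min}(K_T)}.$$

This is at most $\delta$ when $d$ is large and $\epsilon^2=c/(1+\lambda_{\min}(K_T))$ with $c$ small. ∎

## Appendix C. Analysis of the algorithm

Let $R_t=WP_{S_t}W^\top$. Then $W(S_t\cap\mathbb B^d)=\mathcal E(R_t)$ and $R_0\preceq R_1\preceq\dots\preceq I$. Put $\delta'=\delta/(T+2)$.

Realize $S_0$ as the column span of a $d\times r$ standard Gaussian matrix $\Xi$. Then $R_0\succeq(W\Xi)(W\Xi)^\top/\|\Xi\|^2$. Here $W\Xi$ is an $r\times r$ standard Gaussian matrix and $\mathbb E\|\Xi\|^2\le rd$. Hence, with probability at least $1-\delta'$,

$$R_0\succeq c_0I/d,\tag{7}$$

where $c_0$ depends only on $r$ and $\delta'$.

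### C.1 Computing expectations

Condition on the earlier batches and on the base points $b_{t,i}$. By the divergence theorem, as in Flaxman et al. (2005),

$$\mathbb E\,G_{t,i}=W^\top\gamma_{t,i},\qquad\gamma_{t,i}=\mathbb E_u\nabla g(Wb_{t,i}+sWu),$$

where $u$ is uniform on $\mathbb B^d$.

**Lemma 15.** There is $s_0>0$ such that the following holds for $s\le s_0$. On the event (7), with conditional probability at least $1-\delta'$ given $S_0$ and the first $t-1$ batches,

$$\sum_{i\le r}\gamma_{t,i}\gamma_{t,i}^\top\succeq c\,M(R_{t-1}).$$

*Proof.* Write $R=R_{t-1}$ and $M=M(R)\succ0$. Let $A$ be the matrix of $W$ restricted to $S_{t-1}$, in an orthonormal basis. Then $AA^\top=R$ and $Wb_{t,i}=AX_i$. The $X_i$ are independent and uniform on $\frac12\mathbb B^m$, where $m=\dim S_{t-1}\le rT$.

*The exact gradients.* Let $Y_i=M^{-1/2}\nabla g(AX_i)$. For a unit vector $e$, put $v=M^{-1/2}e$. Then $\langle e,Y_i\rangle=F_{A,v}(X_i)$, and (2) gives $1\le|v|_R\le C$. Thus $|Y_i|\le C$, and Lemma 10(b) gives

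$$\mathbb P(|\langle e,Y_i\rangle|<c)\le\delta'/r.$$

Apply this for $i=1,\dots,r$ in turn, with $e$ orthogonal to $Y_1,\dots,Y_{i-1}$. With probability at least $1-\delta'$, we get $|\det[Y_1\cdots Y_r]|\ge c^r$. The columns are bounded, so the least singular value is at least some $c_1>0$ that does not depend on $s$.

*The smoothing error.* Fix $i$ and $u$, and consider the $r\times2$ matrix

$$A'=\big[\sqrt2\,Wb_{t,i},\ \ Wu/\sqrt2\,\big].$$

It satisfies $\|A'\|\le1$, and (7) gives $A'A'^\top\preceq(1+d|Wu|^2/c_0)R$. The points $Wb_{t,i}$ and $Wb_{t,i}+sWu$ are the images under $A'$ of $(1/\sqrt2,0)$ and $(1/\sqrt2,\sqrt2s)$, which both lie in $\mathbb B^2$. Lemmas 10(a) and 11 give

$$|\partial_vg(Wb_{t,i}+sWu)-\partial_vg(Wb_{t,i})|\le Cs\,(1+d|Wu|^2/c_0)^L\,|v|_R.$$

Each moment of $d|Wu|^2$ is bounded uniformly in $d$. Averaging over $u$ and maximizing over $e$ gives $|M^{-1/2}\gamma_{t,i}-Y_i|\le Cs$, with $C$ independent of $s$. For small $s$, the matrix with columns $M^{-1/2}\gamma_{t,i}$ therefore has least singular value at least $c_1/2$. ∎

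### C.2 Concentration

Write $\mathbf G_t=W^\top\Gamma_t+\Delta_t$, where $\Gamma_t$ has columns $(\sqrt{n_\tau}/d)\,\gamma_{\tau,i}$.

**Lemma 16.** With probability at least $1-\delta'$, for all $t\le T$,

$$\|\Delta_t\|\le C,\qquad\|W\Delta_t\|\le C/\sqrt d.$$

*Proof.* Condition as in Appendix C.1. For any unit $e\in\mathbb R^d$, we have $\mathbb E[y_\nu^2\langle e,z_\nu\rangle^2]\le(1+\max g^2)/d$. Also $\lfloor n_t/r\rfloor\ge n_t/(2r)$. Each column of $\Delta_T$ therefore has mean zero and covariance at most $CI/(s^2d)$. For fixed $s$, this gives $\mathbb E\|\Delta_T\|_F^2\le C$ and $\mathbb E\|W\Delta_T\|_F^2\le C/d$. Apply Markov's inequality, and note that $\Delta_t$ is a submatrix of $\Delta_T$. ∎

### C.3 Proof of Theorem 5

With probability at least $1-\delta$, the bound (7), the conclusion of Lemma 15 for every $t$, and the conclusion of Lemma 16 all hold. We work on this event.

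*Part (i).* We show by induction that $Q_t\preceq CR_t$. The case $t=0$ is (7). Suppose the claim holds up to time $t-1$. Lemma 15 and (4) give

$$\Gamma_t\Gamma_t^\top\succeq c\sum_{\tau\le t}\frac{n_\tau}{d^2}M(Q_{\tau-1})=cK_t.\tag{8}$$

Let $J=(I+\Gamma_t^\top\Gamma_t)^{-1}$. By Lemma 16, $I+\mathbf G_t^\top\mathbf G_t\preceq CJ^{-1}$. The columns of $\mathbf G_t$ lie in $S_t$, so

$$P_{S_t}\succeq\mathbf G_t(I+\mathbf G_t^\top\mathbf G_t)^{-1}\mathbf G_t^\top\succeq c\,\mathbf G_tJ\mathbf G_t^\top.$$

Since $\Gamma_t=W\mathbf G_t-W\Delta_t$ and $J\preceq I$,

$$\Phi(\Gamma_t\Gamma_t^\top)=\Gamma_tJ\Gamma_t^\top\preceq2W\mathbf G_tJ\mathbf G_t^\top W^\top+2\|W\Delta_t\|^2I\preceq C(R_t+I/d).$$

Using (8), (4) and (7), we conclude that

$$Q_t\preceq\Phi(K_t)+I/d\preceq C(R_t+I/d)\preceq CR_t.$$

*Part (ii).* The matrix $W^\top\Gamma_T$ has rank at most $r$, so $\|(I-P_{\hat V})\mathbf G_T\|\le\|\Delta_T\|$. Let $E=(I-P_{\hat V})W^\top$. Then $\|E\|\le1$ and $\|E\Gamma_T\|\le2\|\Delta_T\|\le C$.

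By (8), $\|E(I+K_T)^{1/2}\|\le C$. This is equivalent to $E^\top E\preceq C(I+K_T)^{-1}$, which is the first claim. The second follows because $\|P_{\hat V}-P_V\|=\|E\|$ for subspaces of equal dimension. ∎

## Appendix D. Exponents and optimization

In Appendices D.1–D.4, the recursion is run with $n_t=\alpha d^2$ for all $t$.

### D.1 Proof of Theorem 6

Take $\tilde g$ from Lemma 12(b). For real $d\ge1$, let

$$\alpha^\star(d)=\inf\{\alpha>0:\lambda_{\min}(\tilde K_T)\ge1\}.$$

Since $\alpha\tilde M(Q_0)\preceq\tilde K_T\preceq C\alpha I$, we have $c\le\alpha^\star(d)<\infty$. By continuity, $\lambda_{\min}(\tilde K_T)=1$ at $\alpha=\alpha^\star(d)$.

We use two standard facts from real algebraic geometry (Bochnak et al., 1998). First, a function defined by a first-order formula in polynomial inequalities is semialgebraic. Second, a positive semialgebraic function of $d$ is asymptotic to $cd^\theta$ as $d\to\infty$, for some $c>0$ and some rational $\theta$.

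The matrix $\tilde M(Q)$ is polynomial in $Q^{1/2}$, so $\alpha^\star$ is semialgebraic. Hence $\alpha^\star(d)\asymp d^\theta$ with $\theta\ge0$ rational. Set $\kappa_T=2+\theta$. For $\alpha=\lambda\alpha^\star(d)$, Lemma 12 gives

$$\lambda_{\min}(K_T)\le C\lambda\ \text{ if }\lambda\le1,\qquad\lambda_{\min}(K_T)\ge c\lambda\ \text{ if }\lambda\ge1.\tag{9}$$

This proves the three cases for $\lambda_{\min}(K_T)$. Since $K_T\asymp\tilde K_T$, it also shows that $g$ and $\tilde g$ have the same exponents.

Theorem 5 and (9), with $\lambda$ a large constant, give $n_T^\star\le Cd^{\kappa_T}$.

Conversely, consider a learner with total budget at most $\lambda\alpha^\star d^2$, where $\lambda\le1$, and pad each batch to that budget. By Lemma 12(a) and (9), some deterministic unit vector $v$ has $v^\top Q_Tv\le C\lambda+1/d$. Apply Theorem 4(i) to each vector of an orthonormal basis of $\hat V$. With probability at least $3/4$,

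$$|P_{\hat V}W^\top v|^2\le C(\lambda+1/d).$$

For small $\lambda$ and large $d$, this forces $\|P_{\hat V}-P_V\|>\varepsilon$. So for some $W$ the learner succeeds with probability at most $1/4$. ∎

### D.2 Proof of Proposition 7

*Part (i).* The degree $p$ exists by the proof of Lemma 12(b). For each unit $v$, some derivative of $\partial_vg$ of order at most $p-1$ is nonzero at the origin. By compactness, the largest of them has norm at least $c$. Since $Q_0=I/(d+1)$, Lemma 10(a) gives $|v|_{Q_0}\ge cd^{-(p-1)/2}$.

By minimality of $p$, some unit $v$ has $\partial_vg(x)=O(|x|^{p-1})$, and for this $v$ the bound is attained. Hence $\lambda_{\min}(K_1)\asymp n_1/d^{p+1}$.

*Part (ii).* Take $\alpha=1$. The recursion is continuous in $1/d$, up to and including $1/d=0$. A vector $v$ lies in $\ker M(Q)$ exactly when $\partial_vg$ vanishes on $\mathcal E(Q)$. By analyticity, this means that it vanishes on $\operatorname{range}(Q)\cap\mathbb B^r$. So at $1/d=0$, induction gives $\operatorname{range}(K_t)=U_t$. Thus $\lambda_{\min}(K_T)$ has a positive limit if and only if $U_T=\mathbb R^r$, and Theorem 6 applies.

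*Part (iii), finiteness.* The $k$-flat subspaces of dimension less than $r$ form a compact set that decreases with $k$. If these sets were all nonempty, some such $U$ would be $k$-flat for every $k$. By analyticity, every nonzero $v\perp U$ would be an invariant direction, contrary to Assumption 1.

*Lower bound.* Let $U\ne\mathbb R^r$ be $(k-1)$-flat, and put $P=I-P_U$. Polarization and Taylor expansion at $P_Ux$ give $|P\nabla g(x)|\le C|Px|^{k-1}$ on $\mathbb B^r$. Let $m_t=1+d\,\|PK_tP\|$. Every $x\in\mathcal E(Q_t)$ has $|Px|^2\le m_t/d$.

Take $\alpha=d^{k-2+\zeta}$ with $\zeta=1/\sigma_T$. Then (1) gives

$$m_{t+1}\le m_t+Cd^\zeta m_t^{k-1},\qquad m_0=1.$$

By induction, $m_t\le Cd^{\zeta\sigma_t}$. Hence $\lambda_{\min}(K_T)\le m_T/d\le C$, and Theorem 6 gives $\kappa_T\ge k+\zeta$.

*Upper bound.* Let $\tau=\lfloor T/r\rfloor$, $\zeta=1/\sigma_\tau$ and $\alpha=d^{k-2+\zeta}$. We show that for each $m\le r$ there is an $m$-dimensional subspace $U$ with $Q_{m\tau}\succeq cP_U$. The case $m=r$ gives $\lambda_{\min}(K_T)\ge c$ for large $d$, and hence $\kappa_T\le k+\zeta$.

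The case $m=0$ is trivial. Suppose the claim holds for some $m<r$. Since $U$ is not $k$-flat, there are $u\in U\cap\mathbb B^r$ and $j\le k$ such that $D^jg(u)[e,\dots,e]\ne0$ for some $e\perp U$. Choose a unit $e\perp U$ that maximizes the absolute value. The Lagrange condition gives

$$z:=D^jg(u)[e,\dots,e,\cdot\,]=\mu e+u',\qquad\mu\ne0,\quad u'\in U.$$

All of these choices can be made independently of $d$.

Suppose that $Q_t\succeq c(P_U+q\,ee^\top)$ for some $q\le1$. Set $A=P_U+\sqrt q\,ee^\top$. Then

$$D^{j-1}F_{A,v}(u)[e,\dots,e]=q^{(j-1)/2}\langle v,z\rangle.$$

Lemma 10(a), (2) and (4) give $M(Q_t)\succeq cq^{k-1}zz^\top$. Put $q'=\min(1,\alpha q^{k-1})$. Since $K_t+I/d\succeq Q_t$ and $\mu^2ee^\top\preceq2zz^\top+2u'u'^\top$,

$$K_{t+1}+I/d\succeq c(P_U+q'zz^\top)\succeq c'(P_U+q'ee^\top).$$

By (4), $Q_{t+1}\succeq c(P_U+q'ee^\top)$.

At time $m\tau$ we may take $q=1/d$. After $i\le\tau$ further batches we have $q=d^{\zeta\sigma_i-1}$, which equals $1$ at $i=\tau$. This proves the claim for $U+\operatorname{span}(e)$. ∎

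### D.3 Proof of Proposition 8

Let $\alpha=d^\theta$ and $\Sigma(e)=\operatorname{diag}(d^{-e_i})$. Since $g$ is separated, each monomial of $\sum_iv_i\,(\partial_ig)(\Sigma(e)^{1/2}x)$ comes from a single index $i$. On polynomials of bounded degree, the $L^2$ norm is equivalent to the Euclidean norm of the coefficients. Therefore

$$M(\Sigma(e))\asymp\operatorname{diag}\big(d^{-\eta_i(e)}\big).$$

The update of $e^t$ is monotone and $e^1\le e^0$, so $e^t$ is nonincreasing in $t$. Induction using (4) gives

$$Q_t\asymp\Sigma(e^t),\qquad K_{t+1}\asymp\operatorname{diag}\big(d^{\theta-\eta_i(e^t)}\big).$$

Thus $\lambda_{\min}(K_T)$ is bounded away from zero exactly when $e^T=0$. Theorem 6 concludes the proof. ∎

### D.4 The remaining examples

*Monomials.* The link $x^k$ has leap $k$, and the two bounds in Proposition 7(iii) coincide when $r=1$.

*Quadratics.* Here $U_T=\operatorname{span}(h,Hh,\dots,H^{T-1}h)$. If $U_T=\mathbb R^r$, Proposition 7(ii) gives $\kappa_T=2$. Otherwise take $\alpha=d^{1/T}$. We have $M(Q)=hh^\top+HQH/(r+2)$, with $H$ invertible. Induction gives, for $1\le t\le T$,

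$$c\,\frac{\alpha^t}{d}I\preceq K_t\preceq C\,\frac{\alpha^t}{d}I+C\sum_{i<t}\alpha^{i+1}H^ihh^\top H^i.$$

Testing the upper bound on a vector orthogonal to $U_T$ shows that $\lambda_{\min}(K_T)\asymp1$. Hence $\kappa_T=2+1/T$.

*Sums of hyperbolic tangents.* Let $U=\operatorname{span}(1,\dots,1)$ and $P=I-P_U$. Since $\tanh'(x)=1-x^2+O(x^4)$, Lemma 10(a) gives $M(Q_0)\asymp P_U+d^{-2}P$. Hence $\kappa_1=4$.

For $q\le1$ we also have $M(P_U+qP)\asymp P_U+qP$. The upper bound holds because $P\nabla g$ vanishes on $U$. For the lower bound, apply Lemma 10(a) with $A=P_U+\sqrt qP$. The value $F_{A,v}(0)=\sum_iv_i$ controls $|P_Uv|$. The first derivative at $(1,\dots,1)/\sqrt r$ controls $\sqrt q\,|Pv|$, because the Hessian of $g$ there is a nonzero multiple of $I$.

For $T\ge2$, take $\alpha=d^{1/(T-1)}$. Then $Q_1\asymp P_U+P/d$, and $K_t\asymp\alpha P_U+(\alpha^{t-1}/d)P$ for $2\le t\le T$. Thus $\lambda_{\min}(K_T)\asymp1$ and $\kappa_T=2+1/(T-1)$.

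### D.5 Proof of Theorem 9

Let $K_t$ and $Q_t$ correspond to the sizes $n_t$. Primes refer to the sizes actually used. The constants below do not depend on $\lambda$.

*Part (i).* Take $\lambda\ge r$. By Lemma 12(a), $K_T\preceq(C/\lambda)K_T'$. Let $x$ maximize $g$ on $\mathcal E(Q_T)$. Then

$$xx^\top\preceq K_T+I/d\preceq C(1/\lambda+1/d)(I+K_T').$$

By Theorem 5(ii), with probability at least $1-\delta/2$,

$$|(I-P_{\hat V})W^\top x|^2\le Cx^\top(I+K_T')^{-1}x\le C(1/\lambda+1/d).$$

The function $f$ is Lipschitz and $f(W^\top x)=g_T^\star$. So for large $\lambda$ and $d$, the set $\hat V\cap\mathbb B^d$ contains a point of value at least $g_T^\star-\varepsilon/4$.

Take a net of this $r$-dimensional ball that contains a point of value at least $g_T^\star-\varepsilon/2$. Its size depends only on $g$ and $\varepsilon$. A closing batch of constant size estimates $f$ at every net point within $\varepsilon/4$, with probability at least $1-\delta/2$. Return the point with the largest estimate.

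*Part (ii).* By Lemma 12(a) and the boundedness of $M$, we have $K_{T+1}'\preceq(C/\lambda)K_T+CI/d$. Apply Theorem 4(i) with $T+1$ batches. With probability at least $1-\delta$, the point $x=W\hat a$ satisfies

$$xx^\top\preceq C(1/\lambda+1/d)(I+K_T).$$

Since $|x|\le1$, the point $x'=Q_T^{1/2}x$ lies in $\mathcal E(Q_T)$. Moreover,

$$|x-x'|^2\le x^\top(I-Q_T)x\le x^\top(I+K_T)^{-1}x\le C(1/\lambda+1/d).$$

For large $\lambda$ and $d$, it follows that $f(\hat a)=g(x)\le g(x')+\varepsilon\le g_T^\star+\varepsilon$. ∎
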